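# Dispatching Before Job Sizes Are Known: Heavy-Traffic Optimality Without Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A load balancer must commit each job to a server at the moment when least is known about the job. Load balancing guardrails achieve optimal mean response time in heavy traffic, provided that the dispatcher knows every job's size and that sizes have roughly finite variance. We remove both requirements.

For Poisson arrivals, preemptible jobs and a fixed number of servers, we give a joint dispatching and scheduling policy, called *Reserve*, that is heavy-traffic optimal for every job size distribution with finite mean. Sizes may be known, estimated or unknown. The policy uses the distribution and the load, and it coordinates the servers' schedules. It never moves a job and never inspects a job before dispatching it. When sizes are known, the servers can instead run Shortest-Remaining-Processing-Time (SRPT) independently, as long as the dispatcher learns each size just after its decision.

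Some such feedback is necessary. For SRPT servers and regularly varying sizes with tail index between 1 and 2, every dispatcher that learns nothing about a size except through service and completion is suboptimal by a constant factor in heavy traffic. This includes Join-Shortest-Queue.

## 1 Introduction

In an immediate dispatch system, each arriving job is sent to one of $k$ servers and stays there until it completes. The designer chooses where each job goes and which jobs each server works on. No such system can beat a *pooled* system, in which one server has the combined speed of all $k$. The best pooled policy for mean response time is SRPT when sizes are known [13], and the Gittins policy in general [15, 17].

Grosof, Scully and Harchol-Balter [6] showed that immediate dispatch can match the pooled system as the load $\rho$ approaches 1. Their *guardrails* spread the jobs of each size range evenly over the servers. This requires the size of the arriving job, and they leave open what can be done when sizes are estimated or unknown. Their proof also requires a condition close to finite variance. This leads to our question:

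> Can immediate dispatch match the pooled system when the dispatcher knows nothing about the arriving job, however heavy the tail of the size distribution?

Infinite variance makes this question delicate. With finite variance, the pooled mean response time grows much faster than $\log\frac1{1-\rho}$, so multiserver analyses can afford a logarithmic error [5, 15]. With a Pareto tail of index between 1 and 2, the pooled SRPT mean response time is itself logarithmic [11]. There are then only a few jobs at each size scale, so there is little to spread evenly. An optimal system has to serve these individual jobs in nearly the right order, although they sit at servers chosen without looking at them.

We show that this can be done. The dispatcher cannot move a large job, but it can move *spare capacity* to that job by sending new arrivals elsewhere. Our contributions are as follows.

- In Section 2, we define the Reserve policy, which uses this idea to serve the large jobs in one global Gittins order.
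- In Section 4, we prove that Reserve is heavy-traffic optimal for every size distribution with finite mean, whether sizes are known, estimated or unknown. Its gap to the pooled optimum is $O(\log\frac1{1-\rho})$, and is $o(\log\frac1{1-\rho})$ whenever the variance is infinite.
- In Section 5, we consider SRPT servers and regularly varying sizes with tail index in $(1,2)$. We prove that Join-Shortest-Queue (JSQ), and every other dispatcher without size feedback, is not heavy-traffic optimal there.
- In Section 6, we discuss what Reserve requires of a system.

Section 3 states the results precisely and reviews prior work.

## 2 Load Balancing with Reserves

### 2.1 What Are Reserves?

Each job first receives some service in a first-come-first-served *line* at its server. The lines carry most of the load. A job that turns out to be large then joins the *pool*. The pool is only a list: its jobs stay where they are. When the lines are short, the pool receives a little capacity, taken from whichever server holds its best job.

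For this to work, the other servers must almost never run out of work in their lines. A stock of order $\log\frac1{1-\rho}$ ordinary jobs at each server would ensure this. Under infinite variance, however, such a stock can cost as much as the entire optimum.

Each server therefore keeps most of its stock on a *shelf* of paused jobs, chosen because they are very unlikely to finish soon after they resume. One shelved job protects the server as well as many ordinary jobs do, but it counts as only one job.

### 2.2 Ranks and Plans

The servers have speeds $\mu_1,\dots,\mu_k>0$, which sum to 1. Each job has a size $X$, with $\mathbf E[X]=1$, and a *label* $L$, which is what can be seen of the job before serving it. A job's *age* is the service it has received. We write $\varepsilon=1-\rho$.

Fix a label and let $\bar F(a)=\mathbf P\{X>a\mid L\}$. For $r>0$, let $\beta_r(a)$ be the least minimizer over $y\in[a,\infty]$ of

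$$g_r(y)=\int_0^y\bar F(u)\,du+r\bar F(y).$$

A job of age $a$ is *$r$-active* if $\beta_r(a)>a$. Equivalently, its *Gittins rank*

$$\inf_{y>a}\frac{\int_a^y\bar F(u)\,du}{\bar F(a)-\bar F(y)}$$

is less than $r$. With known sizes, the rank is the remaining size. *Gittins order* serves the jobs of least rank; Appendix A specifies how it handles ties. We write $\beta_{r+}$ for the right limit in $r$.

Let $\delta=\frac12\min_i\mu_i$. Fix $\theta\in(0,1]$ small enough that $\mathbf E[1-e^{-\theta X}]\ge\theta(1-\delta/8)$.

**Definition 1.** A *plan* consists of constants $R,M,v>0$ and ages $0\le a_1\le a_2\le a_3\le\infty$. The ages depend on the job's label and on an independent coin, which we treat as part of the label. We require:

- **(P1)** $a_3$ is either $\beta_R(0)$ or $\beta_{R+}(0)$.
- **(P2)** At every age below $a_2$, the job's expected remaining size is at most $M$.
- **(P3)** If $a_1<a_2$, then $\bar F(a_1)>0$ and $\mathbf E[e^{-\theta(X\wedge a_2-a_1)}\mid L,X>a_1]\le e^{-v}/2$.
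- **(P4)** $1-\delta/8\le\mathbf E[X\wedge a_1]\le\mathbf E[X\wedge a_3]<1$.

The age intervals $[0,a_1)$, $[a_1,a_2)$ and $[a_2,a_3)$ are the job's *stages* 1, 2 and 3. Empty stages are skipped. By (P3), a job entering stage 2 is suitable for the shelf, and $v$ measures how much protection it gives. We construct plans in Section 4.4.

Given a plan, define

$$f=\mathbf E[X\wedge a_3],\qquad h=-\log\mathbf E[e^{-\theta(X\wedge a_1)}],\qquad q=\mathbf P\{a_1<X\wedge a_2\}.$$

The target stock $B$, the shelf capacity $m$ and the remainder $b$ are

$$B=3\log\frac1\varepsilon,\qquad m=\begin{cases}\lfloor(B-\log B)/v\rfloor&\text{if }q>0,\\0&\text{if }q=0,\end{cases}\qquad b=B-vm.$$

### 2.3 The Reserve Policy

The first job in a line is its *head*, and the others are *waiting*. The policy does not read a job's label until the job becomes the head. Let $\mathcal F_t$ be everything it has observed by time $t$.

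At server $i$, let $n_i$ be the number of waiting jobs and $m_i$ the number of shelved jobs. Let $Z_i$ be the total stage 1 service needed by the waiting jobs, plus the service the head needs in its current stage if that stage is 1 or 2. The policy may not know $Z_i$, but it can compute the server's *risk*

$$\Phi_i(t)=\mathbf E\big[e^{-vm_i(t)-\theta Z_i(t)}\,\big|\,\mathcal F_t\big].$$

**Algorithm 1 (Reserve).**

1. **Dispatch.** An arriving job joins the end of the line at a server $i^*$ of greatest risk, with ties broken by index.
2. **Shelve.** When a head first reaches stage 2, it moves to its server's shelf if $m_i<m$. Otherwise it remains the head.
3. **Unshelve.** When a line is empty and its shelf is not, the oldest shelved job becomes the head. It is never shelved again.
4. **Pool.** An unfinished head that reaches age $a_3$ joins the pool.
5. **Serve.** The pool is *open* if no head is in stage 3 and $hn_i+vm_i\le B$ for all $i$. While it is open, it is served in Gittins order at total rate $\delta$, each job drawing on its own server. If it is open and empty, server 1 leaves capacity $\delta$ unused. Each server offers all its other capacity to its head.

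Let $s_i$ be the capacity that server $i$ offers to its head. Then $s_i\ge\delta$ at all times. When the pool is closed, $s_i=\mu_i$. When it is open, $\sum_is_i=1-\delta$.

## 3 Technical Summary

### 3.1 System Model

There are $k\ge2$ servers, and jobs arrive in a Poisson process of rate $\lambda$. The pairs $(L,X)$ are i.i.d., with $X>0$. We call their law the *job model*. Since $\mathbf E[X]=1$, the load is $\rho=\lambda<1$. We assume no higher moment.

Taking $L=X$ gives known sizes, and a constant label gives unknown sizes. A label may also be a job class or a noisy estimate. Jobs can be preempted at no cost, and a server may divide its capacity among its jobs. A policy may use the job model, the load, labels, and past service and completions, but it does not see future arrivals.

We write $T$ for steady-state response time and $N$ for the number of jobs present. Let $T^*$ be the mean response time of the Gittins policy on one server of speed 1, and let $N^*=\lambda T^*$. In heavy-traffic limits, the job model and the speeds are fixed.

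Let $X_r=X\wedge\beta_r(0)$. We say that *ranks are unbounded* if $\mathbf P\{X_r<X\}>0$ for every $r$. This holds whenever $X$ has infinite variance, because $\mathbf E[X_r^2]\le2r$ (Section 4.1).

### 3.2 Theorem Overview

We first bound the performance of Reserve under an arbitrary plan.

**Theorem 1.** *Fix a job model, speeds and a plan. There is a constant $C$ such that, for every $\varepsilon\le\delta/4$, Reserve has a steady state and*

$$\lambda\big(\mathbf E[T]^{\mathrm{Reserve}}-T^*\big)\le\frac{2kB}{\theta R}+km\Big(1+\frac MR\Big)+C(1+b).$$

We prove Theorem 1 in Section 4.3. Choosing plans with large $R$ and $v$ gives our main result.

**Theorem 2.** *For every job model with finite mean and all speeds, the plan can be chosen as a function of $\rho$ so that*

$$\lim_{\rho\to1}\frac{\mathbf E[T]^{\mathrm{Reserve}}}{T^*}=1.$$

*With this choice, $\mathbf E[T]^{\mathrm{Reserve}}-T^*$ is $O(\log\frac1{1-\rho})$, and it is $o(\log\frac1{1-\rho})$ if ranks are unbounded.*

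We prove Theorem 2 in Section 4.4 and the following corollary in Section 4.5.

**Corollary 1.** *Consider any job model with finite mean.*

*(a) With the plans of Theorem 2, Reserve is heavy-traffic optimal among all policies with a steady state. This includes policies that read labels before dispatching, keep a central queue, or migrate jobs.*

*(b) Suppose that sizes are known at the servers and each server runs SRPT. Then there is a dispatcher that learns each size only after dispatching the job and achieves $\mathbf E[T]/T^*\to1$.*

Call a dispatcher *size-unaware* if its decisions depend only on its own randomness, arrival times, its past decisions, the service each job has received, and departures. Random, Round-Robin, JSQ and JSQ-$d$ are size-unaware. Such a dispatcher cannot in general replace the one in Corollary 1(b).

**Theorem 3.** *Suppose that sizes are known at the servers and each server runs SRPT. Let $\mathbf P\{X>x\}$ be regularly varying with index $-\alpha$, where $1<\alpha<2$. There is $c>0$ such that, for all $\rho$ close enough to 1, every size-unaware dispatcher with a steady state has*

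$$\mathbf E[T]\ge(1+c)\,T^*.$$

We prove Theorem 3 in Section 5.

### 3.3 Relationship to Prior Work

**Immediate dispatch.** The closest work is [6]. It proves heavy-traffic optimality for known sizes that are bounded or whose tail has upper Matuszewska index below $-2$. Earlier, Avrahami and Azar [1] balanced size classes in a worst-case setting, and Down and Wu [4] did so for discrete size distributions. Xie, Grosof and Scully [20] give a heavy-traffic optimal dispatcher for first-come-first-served servers under finite variance. All of these dispatchers use the size of the arriving job.

The authors of [6] also report that JSQ performs well with SRPT servers in simulation, and note that it has no known guarantee. Theorem 3 shows that a guarantee of optimality cannot extend to power-law tails with index in $(1,2)$. It says nothing about finite variance.

**Central queues.** Multiserver SRPT [5], Gittins [15] and a monotonic variant of Gittins [16] are heavy-traffic optimal in the M/G/$k$ under conditions that imply finite variance. The gap proved in [15] is $O(\log\frac1{1-\rho})$, which is too large when $T^*$ is logarithmic. Recent work on the generalized switch [21] assumes known, bounded durations. To our knowledge, no policy was previously known to be heavy-traffic optimal for general unknown sizes of infinite variance, even with a central queue. We make no claim about the usual multiserver Gittins policy in that regime.

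**Techniques.** The integral formula for the number of jobs and the work decomposition in Section 4.1 are due to Scully, Grosof and Harchol-Balter [15]; see also [14]. We include short derivations. Safety stocks that prevent idleness, often of logarithmic size, are a classical tool in heavy-traffic control [2, 9, 18]. Exponential potentials are standard in load balancing [12]. What we add is the use of blind dispatching to serve large jobs in a global order, and a safety stock that holds only $o(\log\frac1{1-\rho})$ jobs.

## 4 Analysis of Reserve

### 4.1 Preliminaries and Notation

The *$r$-work* of a job of age $a$ is $X\wedge\beta_r(a)-a$. It is the service the job needs until it completes or stops being $r$-active. Appendix A proves the following facts.

- **(R1)** $\beta_r(a)$ is nondecreasing and left-continuous in $r$. A job of age $\beta_r(a)$ or $\beta_{r+}(a)$ is not $r$-active. Also, $\mathbf P\{X_r<X\}\le1/r$.
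- **(R2)** The $r$-active ages form disjoint intervals that are open in $[0,\infty)$, called *$r$-stretches*. A job's $r$-work is the service it still needs in its current stretch.
- **(R3)** Given a job's label and age, its mean $r$-work $w_r$ satisfies $w_r\le r$ and $\int_0^\infty w_r\,dr/r^2=1$.
- **(R4)** Under Gittins order, only $r$-active jobs are served while any are present. A job already present starts a new $r$-stretch only when no other job is $r$-active, and no two jobs do so at once.

We will also use a simple second moment bound. Suppose that a piece of work $Y$ has expected remainder at most $r$ at every age. Since $Y^2/2=\int_0^Y(Y-u)\,du$,

$$\mathbf E[Y^2]\le2r\,\mathbf E[Y].\tag{1}$$

Let $W^r(t)$ be the total $r$-work in the system, and let $A^r(t)$ be the sum of $X_r$ over the arrivals in $(0,t]$. By (R2), under any policy,

$$W^r(t)=W^r(0)+A^r(t)-t+K^r(t).\tag{2}$$

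The nondecreasing process $K^r$ has two parts:

- the capacity not spent on $r$-active jobs, and
- the jumps of $W^r$ when jobs already present start new $r$-stretches.

In integrals against $dK^r$, we evaluate $W^r$ before the jump. Define

$$\varepsilon_r=1-\lambda\mathbf E[X_r]\ge\varepsilon,\qquad\sigma_r=\lambda\,\mathbf E\int_0^X\big(X\wedge\beta_r(a)-a\big)\,da.$$

Thus $\sigma_r$ is $\lambda/2$ times the expected sum of squares of the service amounts in a job's $r$-stretches. By (R3), $\sigma_r\le r$ and $\int_0^\infty\sigma_r\,dr/r^2=\rho$.

Write $\langle Y\rangle=\frac1t\int_0^t\mathbf E[Y(u)]\,du$. Apply the chain rule to $(W^r)^2/2$ using (2). Service and the linear part of the arrival jumps contribute $-\varepsilon_rW^r$ per unit time in expectation. Starting from an empty system, the squared jumps contribute at most $\sigma_rt$. Hence

$$\varepsilon_r\langle W^r\rangle\le\sigma_r+\frac1t\,\mathbf E\Big[\int_0^tW^r\,dK^r-\tfrac12W^r(t)^2\Big].\tag{3}$$

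Now consider a steady state with $\mathbf E[N]<\infty$. Then $\mathbf E[W^r]\le r\mathbf E[N]$ is finite, and the squared jumps contribute exactly $\sigma_rt$. The difference $W^r(t)^2-W^r(0)^2$ has an integrable negative part and identically distributed terms, so its mean is zero. Therefore $\varepsilon_r\mathbf E[W^r]=\sigma_r+\omega_r$, where

$$\omega_r=\mathbf E\int_0^1W^r\,dK^r\ge0$$

is the rate of *$r$-waste*. For single-server Gittins, (R4) gives $\omega_r=0$. Integrating with (R3) yields

$$N^*=\int_0^\infty\frac{\sigma_r}{\varepsilon_rr^2}\,dr\le\frac1\varepsilon,\qquad\mathbf E[N]=N^*+\int_0^\infty\frac{\omega_r}{\varepsilon_rr^2}\,dr.\tag{4}$$

In Sections 4.2 and 4.3, the system runs Reserve from an empty state and $\varepsilon\le\delta/4$. Bounds on time averages hold for all sufficiently large $t$. Constants $C$ may depend on the job model, speeds and plan, but not on $\varepsilon$.

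Given $\mathcal F_t$, the jobs present are independent. A waiting job has the original law of $(L,X)$. Any other job has the law of $X$ given its label and survival to its age. The same holds at stopping times, since the policy learns about a job only by reading its label and serving it.

### 4.2 Bounding Response Time: Key Steps

Let $I=\sum_is_i\mathbf 1\{\text{line }i\text{ is empty}\}$ be the capacity lost at servers whose stock has run out. Let $U$ be the expected number of unshelvings in $[0,t]$, divided by $t$. We first show that both are small.

**Lemma 1.** *We have $\langle I\rangle\le2e^{-B}$, $U\le4e^{-b}$ and $\langle NI\rangle\le e^{-B}(\langle N\rangle+C)$.*

Because unshelving is rare, the shelves are nearly always full. Let $D=\sum_iv(m-m_i)$ be their total deficit.

**Lemma 2.** *We have $\langle D\rangle\le C$.*

A full shelf supplies all but $b$ of the target stock, so the lines stay short.

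**Lemma 3.** *We have $\sum_i\langle n_i\rangle\le C(1+b)$.*

Finally, the pool behaves like the single-server system, apart from the stock. Let $N_{\mathrm{pool}}$ be the number of jobs in the pool, and let $\Lambda=k\big(B/h+(m+1)M\big)$.

**Lemma 4.** *We have $\langle N_{\mathrm{pool}}\rangle\le N^*+\Lambda/R+\langle NI\rangle/\varepsilon+2$.*

### 4.3 Bounding Response Time: Proofs

#### 4.3.1 Proof of Lemma 1

The function $1-e^{-\theta x}$ is $\theta$-Lipschitz. So (P4) and the choice of $\theta$ give $1-e^{-h}\ge\theta(1-\delta/4)$. Therefore

$$h\ge\theta/2,\qquad\lambda(1-e^{-h})\ge\theta(1-\delta/2).\tag{5}$$

Let $\psi_i=e^{-vm_i-\theta Z_i}$ and $\psi=\sum_i\psi_i$. Then $\Phi_i=\mathbf E[\psi_i\mid\mathcal F_t]$. Write $\Phi_{\max}=\Phi_{i^*}$. The process $\psi$ changes in four ways.

- *Service.* While head $i$ is in stage 1 or 2, $\psi_i$ grows at rate $\theta s_i\psi_i$.
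- *Arrivals.* An arrival multiplies $\psi_{i^*}$ by an independent factor of mean $e^{-h}$. By (5), the resulting expected drift is at most $-\theta(1-\delta/2)\Phi_{\max}$.
- *Reaching stage 2.* Either $m_i$ or $Z_i$ increases, so $\psi_i$ decreases.
- *Unshelving.* Just beforehand, $Z_i=0$ and $\psi_i=e^{-vm_i}\ge e^{-vm}$. By (P3), the conditional mean afterwards is at most half of this. The expected decrease is thus at least $e^{-vm}/2$.

Let $J$ be the set of servers that do not have a head in stage 3. A server with an empty line also has an empty shelf, so its risk is 1. The expected drift from service is therefore $\theta\big(\sum_{i\in J}s_i\Phi_i-I\big)$. We claim that

$$\sum_{i\in J}s_i\Phi_i\le(1-\delta)\Phi_{\max}+e^{-B}.$$

If the pool is open, this follows from $\sum_is_i=1-\delta$. If it is closed, some server $j$ either lies outside $J$ or has $\Phi_j\le e^{-hn_j-vm_j}<e^{-B}$. The other servers have total speed at most $1-\delta$, which proves the claim.

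Service and arrivals together thus give $\psi$ an expected drift of at most

$$\theta\big(e^{-B}-I-\tfrac\delta2\Phi_{\max}\big).\tag{6}$$

Since $\psi(0)=k$ and $\psi\ge0$,

$$\langle I\rangle+\frac\delta2\langle\Phi_{\max}\rangle+\frac{e^{-vm}}{2\theta}U\le e^{-B}+\frac k{\theta t}\le2e^{-B}.$$

This proves the first two bounds, and also $\langle\Phi_{\max}\rangle\le4e^{-B}/\delta$.

For the third bound, repeat the calculation for $N\psi$, which starts at zero. The count $N$ is observed, so the changes in $\psi$ contribute at most $N$ times (6). Departures decrease $N\psi$. The increase in $N$ at arrivals adds expected drift at most $\lambda k\Phi_{\max}$. Hence

$$\theta\langle NI\rangle\le\theta e^{-B}\langle N\rangle+k\langle\Phi_{\max}\rangle,$$

which gives the bound. ∎

#### 4.3.2 Proof of Lemma 2

If $q=0$, then $m=0$ and $D=0$. So suppose $q>0$. Then $b\ge\log B$, and Lemma 1 gives $U\le4/B$ and $\langle I\rangle\le2/B$.

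Call the service a job needs before it completes or reaches age $a_3$ its *line work*. By (P1), this is at most its $r$-work for every $r>R$. So by (R3), expected remaining line work is always at most $R$.

The count $m_i$ is constant while a given job is the head at server $i$. Whenever $m_i<m$, one of three cases therefore applies. We bound the fraction of time spent in each, summed over servers, using $s_i\ge\delta$.

1. *The line is empty.* This contributes at most $\langle I\rangle/\delta$.
2. *The head came from the shelf.* This contributes at most $UR/\delta$.
3. *The head is a new job that became the head while $m_i<m$.* Such a job is independent of the past. It is shelved with probability $q$, and its expected time as the head is at most $1/\delta$. The expected number of shelvings by time $t$ is at most $km+Ut$, so the expected number of such jobs is at most $(km+Ut)/q$. This case contributes at most $(U+km/t)/(q\delta)$.

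For large $t$, the total is at most $C/B$. Since $v(m-m_i)\le B\,\mathbf 1\{m_i<m\}$, the lemma follows. ∎

#### 4.3.3 Proof of Lemma 3

Let $Y_i$ be the total line work of the jobs in line $i$, excluding the shelf. Then

$$fn_i\le\mathbf E[Y_i\mid\mathcal F_t]\le fn_i+R.\tag{7}$$

Consider $\frac12\sum_iY_i^2$, which starts at zero.

- Service decreases it at rate $\sum_is_iY_i$.
- By (1), arrivals increase it at expected rate at most $fY_{i^*}+R$.
- Shelving decreases it.
- Unshelving occurs only when $Y_i=0$, so by (1) it adds at most $R^2$ in expectation. Each job is unshelved at most once, so $U\le1$.

Thus $\sum_i\langle s_iY_i\rangle\le f\langle Y_{i^*}\rangle+R+R^2$. Applying (7) and dividing by $f$ gives

$$\sum_i\langle s_in_i\rangle\le f\langle n_{i^*}\rangle+C.\tag{8}$$

We compare both sides with $\bar n=\sum_i\mu_in_i$. By Jensen's inequality,

$$hn_i+vm_i\le-\log\Phi_i\le hn_i+vm_i+\theta R.$$

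Server $i^*$ has the greatest risk, so $hn_{i^*}\le hn_j+D+\theta R$ for every $j$. Hence

$$n_{i^*}\le\bar n+(D+\theta R)/h.$$

When the pool is closed, $\sum_is_in_i=\bar n$. When it is open, $hn_i\le B-vm_i\le b+D$ for every $i$. In both cases,

$$\sum_is_in_i\ge\bar n-(b+D)/h.$$

Substituting into (8) gives $(1-f)\langle\bar n\rangle\le C(1+b+\langle D\rangle)$. The lemma follows from $f<1$ and Lemma 2. ∎

#### 4.3.4 Proof of Lemma 4

By (P1) and (R1), no job is $R$-active when it joins the pool. So by (R4), at most one pool job is $R$-active at any time. The others have no $r$-work for $r\le R$, and (R3) gives

$$\langle N_{\mathrm{pool}}\rangle\le1+\int_R^\infty\langle W^r\rangle\,\frac{dr}{r^2}.\tag{9}$$

Fix $r>R$. By (P1), every head is in its initial $r$-stretch. We may therefore write

$$dK^r=I\,dt+dK^r_{\mathrm{pool}},$$

where the second term accounts for the capacity offered to the pool and for new stretches of pool jobs. By (R4), $K^r_{\mathrm{pool}}$ increases only when the pool is open and holds no $r$-work.

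At such a time, all $r$-work lies in the lines and on the shelves. Each server has at most $B/h$ waiting jobs, each of mean size 1. Its head and shelved jobs number at most $m+1$. Their ages are below $a_2$, so by (P2) each has expected remaining size at most $M$. Hence $\mathbf E[W^r\mid\mathcal F_t]\le\Lambda$ at these times.

The start of a new stretch is a stopping time, and the size of the resulting jump is conditionally independent of the other jobs. Using (2), we obtain

$$\mathbf E\int_0^tW^r\,dK^r_{\mathrm{pool}}\le\Lambda\,\mathbf E[K^r(t)]=\Lambda\big(\varepsilon_rt+\mathbf E[W^r(t)]\big).$$

Substitute this into (3), and use $\Lambda w-w^2/2\le\Lambda^2/2$ and $\varepsilon_r\ge\varepsilon$:

$$\langle W^r\rangle\le\frac{\sigma_r}{\varepsilon_r}+\Lambda+\frac{\langle W^rI\rangle}\varepsilon+\frac{\Lambda^2}{2\varepsilon t}.$$

Now integrate as in (9). The first term gives at most $N^*$ by (4), and the second gives $\Lambda/R$. Since $I$ is observed, the third gives at most $\langle NI\rangle/\varepsilon$ by (R3). The last gives at most 1 for large $t$. ∎

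#### 4.3.5 Proof of Theorem 1

Every job is waiting, a head, shelved or in the pool. So $N\le\sum_in_i+k(m+1)+N_{\mathrm{pool}}$. Combine Lemmas 1, 3 and 4, using $e^{-B}=\varepsilon^3$ and $h\ge\theta/2$:

$$(1-\varepsilon^2)\langle N\rangle\le N^*+\frac{2kB}{\theta R}+km\Big(1+\frac MR\Big)+C(1+b).$$

The right side is $O(1/\varepsilon)$ by (4). Removing the factor $1-\varepsilon^2$ therefore changes only $C$.

In particular, $\langle N\rangle$ is bounded as $t\to\infty$. By Lemma 6 in Appendix B, the system regenerates at empty states with finite mean cycle length. So it has a steady state, and $\langle N\rangle\to\mathbf E[N]=\lambda\mathbf E[T]$ by Little's law. ∎

### 4.4 Asymptotic Behavior of Reserve

We now prove Theorem 2.

**A plan for every job model.** By (R1) and (R3), $\mathbf E[X_r]$ is left-continuous and increases from 0 to 1. Choose $R$ with

$$\mathbf E[X_R]\le1-\delta/16\le\mathbf E[X_{R+}].$$

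Use the coin in (P1) to make $f=1-\delta/16$. For $M>0$, let

$$a_2=a_3\wedge\inf\{a:\mathbf E[X-a\mid L,X>a]>M\},\tag{10}$$

so that (P2) holds. Over a job's lifetime, its expected remaining size is at most $\mathbf E[X\mid L]/\bar F(X-)$, which is almost surely finite. Thus $\mathbf E[X\wedge a_2]\to f$ as $M\to\infty$.

Take $M$ large, $a_1=a_2$ and $v=1$. Then (P4) holds and (P3) is vacuous. This plan has $m=0$ and $b=B$, so Theorem 1 gives a gap of $O(\log\frac1\varepsilon)$.

**Better plans when ranks are unbounded.** Take a large $x$ and set $v=\log(\theta x/4)$. For $R\ge x$, set $M=R$ and $a_3=\beta_R(0)$, and define $a_2$ by (10). Set $a_1=\beta_x(0)$ if this age is below $a_2$ and satisfies (P3). Otherwise set $a_1=a_2$.

Properties (P1)–(P3) hold by construction, and $f<1$ because ranks are unbounded. As $R\to\infty$, we have $X\wedge a_2\uparrow X$ almost surely. Since $X\wedge a_1\ge X_x\wedge a_2$, property (P4) holds once $x$ and $R$ are large.

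We next show that $q>0$ for large $R$. With positive probability, a job survives to age $a=\beta_x(0)$. There it is not $x$-active, so $g_x(a+u)\ge g_x(a)$ for all $u\ge0$. This implies $\mathbf P\{X-a\le u\mid L,X>a\}\le u/x$. Hence

$$\mathbf E[e^{-\theta(X-a)}\mid L,X>a]\le\int_0^\infty\theta e^{-\theta u}\,\frac ux\,du=\frac1{\theta x}=\frac{e^{-v}}4.$$

By bounded convergence, almost every label with $\bar F(a)>0$ satisfies $a<a_2$ and (P3) for large $R$. So we can fix $R\ge x$ with $q>0$.

For this plan, $m\le B/v$ and $b\le v+\log B$. Theorem 1 gives

$$\limsup_{\rho\to1}\frac{\mathbf E[T]^{\mathrm{Reserve}}-T^*}{\log(1/\varepsilon)}\le\frac{6k}{\theta x}+\frac{6k}{\log(\theta x/4)}.$$

Because $\theta$ does not depend on the plan, the right side tends to zero as $x\to\infty$. Letting $x$ grow slowly enough as $\rho\to1$ gives a gap of $o(\log\frac1\varepsilon)$.

**The gap is negligible.** Suppose first that ranks are bounded, so that $X_x=X$ almost surely for some $x$. For $r\ge x$, we have $\varepsilon_r=\varepsilon$ and $\sigma_r\ge\lambda/2$. Then (4) gives $N^*\ge\lambda/(2x\varepsilon)$, which dominates a logarithmic gap.

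For unbounded ranks, it suffices to show that $N^*\ge\frac12\log\frac1\varepsilon$, a known type of bound [19]. Revealing sizes can only lower the optimum, so we may assume they are known. Then $\sigma_r\ge\frac\lambda2\mathbf E[X^2\mathbf 1\{X<r\}]$, and (4) gives

$$N^*\ge\frac\lambda2\,\mathbf E\Big[X^2\int_X^\infty\frac{dr}{\varepsilon_rr^2}\Big]\ge\frac\lambda2\,\mathbf E\Big[\frac X{\varepsilon_{X+}}\Big]\ge\frac12\int_0^\rho\frac{du}{1-u}=\frac12\log\frac1\varepsilon.$$

The third inequality uses the fact that $1-\varepsilon_{y+}$ is the load from jobs of size at most $y$.

In both cases the gap is $o(T^*)$. It is nonnegative by (4), so the ratio tends to 1. ∎

### 4.5 Optimality of Reserve

We now prove Corollary 1. Identity (4) applies to any policy with total capacity 1 and finite $\mathbf E[N]$, wherever it keeps its jobs. So every policy has $\mathbf E[T]\ge T^*$, and part (a) follows from Theorem 2.

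For part (b), let the dispatcher simulate Reserve and copy its dispatching decisions. Reserve does not inspect a job before dispatching it, so learning the size just afterwards is enough. Each real server then receives the same jobs as its simulated counterpart. SRPT minimizes the number of jobs at a server at all times, for every arrival sequence [13]. The real system therefore never holds more jobs than the simulated one. ∎

## 5 Limits of Size-Unaware Dispatching

This section proves Theorem 3. The idea is that two large jobs of comparable size often sit at different servers. An optimal system would give its spare capacity to the smaller one, but a size-unaware dispatcher cannot tell which one that is.

We work in steady state. We may assume that $\lambda\ge1/2$ and $\mathbf E[N]<\infty$. Constants $c,C>0$ depend only on the size distribution and the speeds, and may change from line to line. Since sizes are known, $W^y$ is the total remaining size of the jobs whose remaining size is below $y$.

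Fix a scale $r$ with $r_0\le r\le1/\varepsilon$, where $r_0$ is a large constant. Let $\tau=1/\mathbf P\{X>r\}$. Since $1<\alpha<2$, the ratio $r/\tau$ is at least $1/r\ge\varepsilon$, and it is as small as we wish when $r_0$ is large. Karamata's theorem [3] gives

$$\varepsilon_y\asymp\frac r\tau,\qquad\sigma_y=\frac\lambda2\mathbf E[(X\wedge y)^2]\asymp\frac{r^2}\tau\qquad(r\le y\le8r).\tag{11}$$

**Lemma 5.** *Under the assumptions of Theorem 3, $\int_r^{8r}\omega_y\,dy\ge cr^3/\tau$.*

*Proof.* We proceed in three steps. The first two each either prove the lemma or prepare the next step.

**Step 1: A clean start.** Let $t_0$ be the first time $t\ge0$ at which $W^{7r}(t)\le r$. Fix $y\in[7r,8r]$. By (2) and (11), the expected increase of $K^y$ over $[0,\tau]$ is $\varepsilon_y\tau\ge c_1r$, for a constant $c_1>0$.

The part of this increase made while $W^y>r$ has mean at most $\omega_y\tau/r$. The rest is made no earlier than $t_0$. By (2), it is at most

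$$\mathbf 1\{t_0\le\tau\}\Big(Cr+\sup_{0\le u\le\tau}\big(u-A^y(t_0+u)+A^y(t_0)\big)\Big).$$

By (11) and Doob's inequality, its mean is at most $Cr\,\mathbf P\{t_0\le\tau\}$.

If $\omega_y\ge c_1r^2/(2\tau)$ for every $y\in[7r,8r]$, the lemma holds. We may therefore assume that $\mathbf P\{t_0\le\tau\}\ge c$.

**Step 2: Two large jobs at different servers.** At time $t_0$, each job has remaining size either at most $r$ or at least $7r$. Call these jobs *small* and *old*, respectively. Call a later arrival *small* if its size is at most $r$, and *large* otherwise. A large arrival is *light* if its size is in $(2r,3r]$, and *heavy* if it is in $(5r,6r]$. Each of these two kinds arrives at rate $\asymp1/\tau$.

For $t\ge t_0$, define:

- $V(t)$, the total remaining size of the small jobs;
- $G(t)$, the capacity during $(t_0,t]$ not spent on small jobs;
- $Q(t)$, which is $t-t_0$ minus the small work arriving in $(t_0,t]$.

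Then

$$V(t)=V(t_0)+G(t)-Q(t),\qquad0\le V(t_0)\le r.\tag{12}$$

The process $Q$ has drift $\asymp r/\tau$ and variance $O(r^2/\tau)$ per unit time. It is independent of the large arrivals. Let $J_1$ and $J_2$ be the first two intervals of length $\eta\tau$ after $t_0$. Choose the constant $\eta\le1/2$ so that $|Q|\le r/8$ throughout $J_1\cup J_2$ with probability at least $1/2$.

Let $E_0$ be the event that $t_0\le\tau$ and that $J_1$ contains exactly one large arrival, which is light or heavy. Let $E_1$ be the event that, in addition, $J_2$ contains no large arrival and $|Q|\le r/8$ throughout $J_1\cup J_2$. Then $\mathbf P(E_1)\ge c$.

Suppose that, on at least half of $E_1$ by probability, $G$ exceeds $r/2$ by the end of $J_2$. While $G$ rises from $r/4$ to $r/2$, (12) gives $V\ge r/8$. During that time, every job that is not small has remaining size at least $3r/2$. So for each $y\in(r,3r/2)$, the $y$-waste during $[0,2\tau]$ is at least $r^2/32$. This gives $\omega_y\ge cr^2/\tau$, and the lemma holds.

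Otherwise, with probability at least $c$, the event $E_1$ occurs and $G\le r/2$ through the end of $J_2$. In that case $V\le2r$ throughout, so each server $i$ must receive at least $\mu_i\eta\tau-3r$ of small work during $J_2$.

Let $p_i(t)$ be the probability that an arrival at time $t$ would be sent to server $i$. It does not depend on that job's size. The small work sent to $i$ during $J_2$ is at most $\int_{J_2}p_i\,dt$ plus a martingale increment of variance $O(r^2)$. Since $r/\tau$ is small, Chebyshev's inequality gives

$$\mathbf P\Big\{E_1,\ \ G\le r/2\text{ on }J_2,\ \ \int_{J_2}p_i\,dt\ge\frac{\mu_i\eta\tau}2\text{ for all }i\Big\}\ge c.\tag{13}$$

Let $E_2$ be the event that $E_0$ occurs and:

- the second large arrival after $t_0$ comes at a time $t_2\in J_2$;
- one of the two large jobs is light and the other is heavy;
- they are sent to different servers;
- $|Q|\le r/8$ and $G\le r/2$ up to time $t_2$.

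Let $j$ be the server of the first large job. On $E_0$, an arrival that produces $E_2$ has intensity at least $c(1-p_j(t))/\tau$ at time $t\in J_2$. This holds as long as no second large job has arrived and the bounds on $Q$ and $G$ are intact. On the event in (13), these conditions last throughout $J_2$, and the intensity integrates to at least $c$. The compensation formula gives $\mathbf P(E_2)\ge c$.

**Step 3: Exchanging the sizes.** Let $E_3$ be the event that $E_2$ occurs and that, in the next $C\tau$ time units after $t_2$, no large job arrives and $Q$ increases by at least $3r$. For a suitable $C$, independence gives $\mathbf P(E_3)\ge c$. By (12), $G\ge Q-r$. So on $E_3$, the process $G$ first reaches $r$ at some time $t_3\le t_2+C\tau$.

Before $t_3$, remaining sizes stay in separate ranges:

| Job | Remaining size |
|---|---|
| small | at most $r$ |
| light | in $(r,3r]$ |
| heavy | in $(4r,6r]$ |
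| old | more than $6r$ |

Exchange the sizes of the first two large arrivals after $t_0$, keeping all other randomness fixed. This preserves the probability measure. On $E_3$, neither job completes before $t_3$, they never share a server, and each keeps its place in the SRPT order at its own server. By induction over arrivals and departures, all service and dispatching decisions are unchanged up to $t_3$. In particular, the exchange preserves $E_3$.

During $[t_2,t_3]$, $G$ increases by at least $r/2$. The light job is the first large arrival in one of the two paired outcomes, and the second in the other. So in at least one of them, capacity $r/4$ or more goes neither to small jobs nor to the light job.

For $y\in(3r,4r)$, that capacity counts toward $K^y$, while the light job keeps $W^y\ge r$. The expected $y$-waste in an interval of length $O(\tau)$ is therefore at least $\mathbf P(E_3)\,r^2/8$. Hence $\omega_y\ge cr^2/\tau$ on $(3r,4r)$. ∎

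*Proof of Theorem 3.* By Lemma 5 and (11),

$$\int_r^{8r}\frac{\omega_y}{\varepsilon_yy^2}\,dy\ge c.$$

Sum over the powers of 8 in $[r_0,1/\varepsilon]$. For small $\varepsilon$, (4) gives $\mathbf E[N]-N^*\ge c\log\frac1\varepsilon$.

It remains to recall that $N^*=O(\log\frac1\varepsilon)$ for these distributions [11]. This also follows from (4). The integrand for $N^*$ is bounded on $(0,1]$, and by Karamata's theorem it is at most $C\min\{1/y,\ \mathbf P\{X>y\}/\varepsilon\}$ for $y\ge1$. Thus $\mathbf E[N]\ge(1+c)N^*$, and Little's law completes the proof. ∎

## 6 Practical Considerations

**Information at the dispatcher.** Reserve needs one number from each server, its risk. This is determined by two job counts and by the label and age of the head. The parameters depend on the job model and the load.

**Coordination.** When sizes are not known, the servers must agree on whether the pool is open and on which pool jobs have least rank. They exchange information but never jobs. When sizes are known, Corollary 1(b) moves all of this into the dispatcher.

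**Moderate loads.** Theorem 2 is asymptotic. The constant in Theorem 1 can be large for the plans we construct, and we give no rate for the $o(\log\frac1{1-\rho})$ bound. We do not claim that Reserve outperforms guardrails or JSQ at moderate loads.

## 7 Conclusion

For every size distribution with finite mean, committing jobs to servers without inspecting them costs nothing to first order in heavy traffic, provided that the servers can coordinate their schedules. This holds whether sizes are known, estimated or unknown. With SRPT servers and a regularly varying tail of index between 1 and 2, the timing of size information matters. Learning a size just after dispatch is enough for optimality, while learning it only at completion is not.

Two questions remain. The first is whether, for unknown sizes of infinite variance, some dispatcher is heavy-traffic optimal when each server runs Gittins independently. The second is whether a policy that dispatches blindly can stay within an additive constant of the pooled optimum.

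## Appendix A: Properties of Ranks

These facts are standard in the theory of the Gittins index [7, 15, 17]. The function $g_r$ is lower semicontinuous on $[0,\infty]$, so $\beta_r(a)$ exists.

**(R1).** Let $r<r'$, $y=\beta_r(a)$ and $y'=\beta_{r'}(a)$. Adding the two optimality inequalities gives $\bar F(y')\le\bar F(y)$. If $y'<y$, these values are equal, so $g_r(y')\le g_r(y)$. This contradicts the choice of $y$, which proves monotonicity.

By lower semicontinuity, both one-sided limits of $\beta_r(a)$ in $r$ minimize $g_r$ on $[a,\infty]$. So the left limit equals $\beta_r(a)$. No minimizer is an $r$-active age. Finally, $r\bar F(\beta_r(0))\le g_r(\infty)=\mathbf E[X\mid L]$, and we average over $L$.

**(R2).** Suppose that $a$ is $r$-active. Every $a'\in[a,\beta_r(a))$ has $\beta_r(a')=\beta_r(a)$, so it is $r$-active too. Every $a'<a$ close enough to $a$ is also $r$-active, because $g_r(a')\ge g_r(a)-(a-a')$. So the $r$-active ages form an open set, and the component containing $a$ ends at $\beta_r(a)$.

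**(R3).** The inequality $g_r(\beta_r(a))\le g_r(a)$ gives $w_r\le r$. Next consider

$$z\longmapsto\min_{y\ge a}\frac{z\int_a^y\bar F(u)\,du+\bar F(y)}{\bar F(a)}.$$

This function is concave on $(0,\infty)$. It tends to 0 as $z\to0$ and to 1 as $z\to\infty$, and its derivative is $w_{1/z}$ almost everywhere. Integrating and substituting $z=1/r$ gives the identity.

**Gittins order and (R4).** We use a level construction in the style of continuous-time index policies [8, 10]. Whenever a job joins or leaves the set being served, record the current ages $y_j$. Raise a level $\ell$ from zero, serving the jobs so as to keep job $j$ at age $\beta_\ell(y_j)$. At a level where some of these functions jump, serve the affected jobs across their jumps one at a time, oldest first. Parametrizing by total service defines the schedule.

While $\ell<r$, each job being served is below age $\beta_r(y_j)$, so it is $r$-active. Once $\ell\ge r$, every job that is not crossing a jump is at age $\beta_\ell(y_j)$ or $\beta_{\ell+}(y_j)$, so by (R1) it is not $r$-active. Each new $r$-stretch therefore lies within a jump, which the job crosses alone while no other job is $r$-active. This proves (R4).

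## Appendix B: Existence of a Steady State

**Lemma 6.** *Under Reserve, if $\langle N\rangle$ is bounded as $t\to\infty$, then the times at which the system empties have finite mean spacing.*

*Proof.* These times are regeneration points, and empty periods have mean $1/\lambda$. So it suffices to show that the system is empty for a positive fraction of the time. Note that Reserve works at total rate at least $\delta$ whenever a job is present.

Choose an integer $n$ such that $\langle\mathbf 1\{N\le n\}\rangle\ge1/2$ for large $t$. Choose $y_0<y_1<\dots<y_{4n}$ recursively, starting from $y_0=1$, so that

$$\mathbf E[X\mathbf 1\{X>y_{j+1}\}]\le\frac{\delta e^{-\ell_j}}{8\ell_j},\qquad\text{where }\ell_j=1+\frac{ny_j}\delta.$$

When $N\le n$, at most $n$ of the $4n$ intervals $(y_j,y_{j+1}]$ contain the size of a job that is present. So for each large $t$ there is a $j$ such that, for an expected fraction at least $3/8$ of $[0,t]$, we have $N\le n$ and no job has size in $(y_j,y_{j+1}]$.

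From such a moment, no job arrives in the next $\ell_j$ time units with probability at least $e^{-\ell_j}$. Jobs of size at most $y_j$ absorb at most $ny_j$ service in that period. Hence $\delta$ times the time spent empty, plus the service given to jobs larger than $y_{j+1}$, is at least $\delta$.

Average over the starting moment, and bound the service given to those jobs by their arriving work:

$$\delta\langle\mathbf 1\{N=0\}\rangle+\mathbf E[X\mathbf 1\{X>y_{j+1}\}]\ge\frac{3\delta e^{-\ell_j}}{8\ell_j}-o(1)\qquad(t\to\infty).$$

The long-run fraction of time spent empty is thus at least $\min_je^{-\ell_j}/(4\ell_j)>0$. ∎
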